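# When Must Minimax Fusion Overrule Unanimous Domains? Multi-Domain Regression without Paired Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider worst-case fusion of single-domain predictors when every domain has a large labeled set and no paired examples exist. We ask whether the minimax predictor can always be chosen to accept a prediction on which all domains agree, and we answer this for every smooth matching loss. For scalar labels it can. For vector labels and two domains it can exactly when the loss satisfies the weak Ma–Trudinger–Wang condition of optimal transport. Squared error and softmax cross-entropy qualify, and the multi-label logistic loss does not. The same condition characterizes a Kantorovich–Rubinstein formula for the value of a second domain, which yields a dual expression for unique information. For vector labels and $k\ge3$ domains, every loss sometimes forces the fusion to overrule unanimous domains. Under squared error, rules that respect unanimity retain the fraction $k^2/(4(k-1)^2)$ of the minimax improvement over the best domain, and this constant is sharp for every $k$.

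*Keywords:* multi-domain regression, partial knowledge, minimax estimation, convex order, unique information.

## 1. Introduction

Suppose that an audio recognizer and a lipreader are trained on unrelated corpora, and that on some test clip they output the same class probabilities. Should the fused system output these probabilities too?

Michaeli, Eldar and Sapiro [1] derived the minimax fusion rule from one labeled set per domain and a large set of unlabeled pairs. Their rule can overrule agreement. For independent, centered domains it adds the two predictions, so a common prediction is doubled. This is justified because the unlabeled pairs show that the two pieces of evidence are distinct.

The analysis in [1] allows either labeled set to be empty, but always keeps the pairs. Here we remove the pairs. Agreement may then reflect a single piece of evidence counted twice, and one expects a worst-case design to accept it. We determine when this is true, and what it costs under squared error to insist on it.

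The closest statistical work is by de Oliveira, Ishii and Lin [2]. They study worst-case decisions under unknown dependence between sources, and obtain a unanimity principle for a binary state. Our scalar case rests on the same lattice property of the convex order [3]. Our contribution concerns vector labels, for which that property fails.

The closest mathematical work is the duality of Bołbotowski and Bouchitté [4], who express the least variance of a common convex-order dominant of two measures through the Zolotarev distance. In our terms, this solves the case of two domains and squared error. The primal problem with a general convex cost appears in [5]. We identify all smooth costs to which the duality extends. For cross-entropy the primal problem defines the unique information of Bertschinger et al. [6]. An analytic precursor of our three-domain result is Lim's observation [7] that conjugacy of three or more convex functions loses its usual properties outside dimension one.

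Sections 2 and 3 set up the problem. Section 4 treats two domains, and Section 5 treats three or more. Proofs are in the appendices.

## 2. Problem Formulation

Let $X_1,\dots,X_k$ be the domains, with $k\geq2$, and let $Y\in\mathbb R^N$ be the label. Each domain has its own labeled set, large enough to determine the law of $X_i$ and the predictor
$$Z_i=\mathbb E[Y\mid X_i].$$
We write $\mu_i$ for the law of $Z_i$. No example contains more than one domain. In the notation of [1], the classes $\mathcal A$ and $\mathcal B$ contain all functions and $U=0$.

A fusion rule $\rho(z_1,\dots,z_k)$ is **unanimous** if $\rho(z,\dots,z)=z$ for every $z$. Averaging the predictions, averaging their logits, and selecting the best domain are all unanimous.

## 3. Estimation Theoretic Formulation

### 3.1 Losses

Fix $\Psi\in C^2(\mathbb R^N)$ with positive definite Hessian, and let $h=\Psi^*$ be its convex conjugate. Then $h$ is lower semicontinuous and superlinear. The map $\nabla\Psi$ is a diffeomorphism onto the convex set $\Omega=\operatorname{int}\operatorname{dom}h$, with inverse $\nabla h$ [8, §26].

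A prediction $p\in\Omega$ with logits $\theta=\nabla h(p)$ incurs the *matching loss* $\Psi(\theta)-\theta^Ty$. We work with its negative, the score
$$T_p(y)=h(p)+\nabla h(p)^T(y-p)\le h(y).$$
For $y\in\Omega$, equality holds only when $p=y$. The *variance function* of the loss is $V(p)=(\nabla^2h(p))^{-1}$.

| Loss | $\Psi(\theta)$ | $V(p)$ |
|---|---|---|
| Squared error | $\theta^T\theta/2$ | $I$ |
| Softmax cross-entropy, $N+1$ classes | $\log(1+\sum_je^{\theta_j})$ | $\operatorname{diag}(p)-pp^T$ |
| Poisson | $\sum_je^{\theta_j}$ | $\operatorname{diag}(p)$ |
| Multi-label logistic | $\sum_j\log(1+e^{\theta_j})$ | $\operatorname{diag}(p_j(1-p_j))$ |

### 3.2 Statistical Knowledge

Throughout, the $\mu_i$ have a common mean and compact supports in $\Omega$. Let $\mathcal F(\mu)$ be the set of laws of $(Z_1,\dots,Z_k,Y)$ such that $Y\in\overline\Omega$ is integrable and
$$Z_i\sim\mu_i,\qquad \mathbb E[Y\mid Z_i]=Z_i\qquad(1\le i\le k).$$
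We call $\mu$ *feasible* if this set is nonempty. A *rule* is a Borel map $\rho:\Omega^k\to\Omega$ with locally bounded logits. Put
$$G(\rho)=\inf_{\mathcal F(\mu)}\mathbb E\,T_{\rho(Z)}(Y),\qquad v(\mu)=\sup_\rho G(\rho),$$
where $\inf\emptyset=\infty$. A rule is *minimax* if $G(\rho)=v(\mu)$.

Call $(f_1,\dots,f_k)$ *admissible* if the $f_i:\Omega\to\mathbb R$ are convex and $\sum_if_i\le h$. Our starting point is a routine duality, proved in Appendix A. Its quadratic two-domain case is in [4].

**Theorem 1 (Minimax value).** *We have*
$$v(\mu)=\inf_{\mathcal F(\mu)}\mathbb E\,h(Y)=\sup_{(f_i)\ \mathrm{admissible}}\ \sum_i\int f_i\,d\mu_i,\tag{1}$$
*and the infimum is attained when it is finite. For admissible $(f_i)$ and Borel subgradients $a_i(z)\in\partial f_i(z)$, the rule*
$$\rho(z_1,\dots,z_k)=\nabla\Psi\Big(\sum_ia_i(z_i)\Big)\tag{2}$$
*satisfies $G(\rho)\ge\sum_i\int f_i\,d\mu_i$.*

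We call a law attaining the infimum *least favorable*. Note that (2) is unanimous whenever $\sum_if_i=h$.

Three variations of the model leave the minimax value unchanged.

- **Access to the raw features.** A least favorable law can be extended by drawing each $X_i$ independently given $Z_i$. No function of the features then scores more than $\mathbb Eh(Y)$.
- **A known second moment.** Under squared error, any feasible value of $\mathbb E\|Y\|^2$, which [1] assumes known, is reached by adding independent noise to a least favorable label.
- **One-hot labels.** A label in the simplex can be randomly rounded to a vertex without changing any expected score.

### 3.3 Goals

We say that a loss **respects unanimity for $k$ domains** if every feasible $\mu$ has a unanimous minimax rule. We wish to find all such losses.

Whenever this property fails below, it fails in a strong form. There is a finitely supported problem in which minimax rules exist and all of them overrule the same unanimous prediction. Under a least favorable law, this happens with probability as close to one as desired.

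## 4. Two-Domain Fusion

The second domain alone scores $\int h\,d\mu_2$. The guaranteed benefit of adding the first is therefore
$$\Delta(\mu_1\|\mu_2)=v(\mu_1,\mu_2)-\int h\,d\mu_2\in[0,\infty].$$
Let $\mathcal H$ be the set of functions $f$ on $\Omega$ for which both $f$ and $h-f$ are convex. These functions are $C^1$, because $\partial f+\partial(h-f)=\{\nabla h\}$. The following characterization is proved in Appendix B.

**Theorem 2 (Two domains).** *The following are equivalent.*

*(a) The loss respects unanimity for two domains.*

*(b) For all $\mu_1,\mu_2$,*
$$\Delta(\mu_1\|\mu_2)=\max_{f\in\mathcal H}\int f\,d(\mu_1-\mu_2).\tag{3}$$

*(c) For all $\mu_1,\mu_2,\mu_3$, we have $\Delta(\mu_1\|\mu_3)\le\Delta(\mu_1\|\mu_2)+\Delta(\mu_2\|\mu_3)$.*

*(d) For every $\xi\ne0$, the function $p\mapsto\xi^TV(p)\xi$ is convex on each slice $\{p\in\Omega:\xi^Tp=t\}$.*

*When these hold, any maximizer $f$ in (3) gives the unanimous minimax rule*
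$$\rho(z_1,z_2)=\nabla\Psi\big(\nabla h(z_2)+\nabla f(z_1)-\nabla f(z_2)\big).\tag{4}$$

Condition (d) is the weak Ma–Trudinger–Wang condition for the transport cost $-\Psi(\theta-\theta')$, which governs the regularity of optimal maps [9, 10]. Here it can be read off the variance function. We now examine the main cases.

### 4.1 Squared Error

Since $V$ is constant, (d) holds. Writing $f=\|y\|^2/4+u/2$ turns (4) into
$$\rho(z_1,z_2)=\frac{z_1+z_2}2+\frac{\nabla u(z_1)-\nabla u(z_2)}2,$$
where $u$ attains the Zolotarev distance
$$\zeta_2=\max\Big\{\int u\,d(\mu_1-\mu_2):\operatorname{Lip}(\nabla u)\le1\Big\}.$$
This recovers the map found in [4].

The minimax mean squared error (MSE) equals the average of the two single-domain MSEs minus $\zeta_2$. The estimator of [1] therefore improves on that average by at least $\zeta_2$, whatever the unlabeled pairs reveal.

### 4.2 Single-Label Classification

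For cross-entropy,
$$\xi^TV(p)\xi=\sum_jp_j\xi_j^2-(\xi^Tp)^2$$
is affine on each slice. Thus (d) holds for any number of classes. The same is true of the Poisson loss.

For finitely valued variables, the *unique information* $UI(Y;X_1\setminus X_2)$ is the minimum of $I(Y;X_1\mid X_2)$ over laws with the given $(X_1,Y)$ and $(X_2,Y)$ marginals [6]. Appendix C derives the following formula, in which posteriors may lie on the boundary of the simplex.

**Corollary 1.** *Let $Z_i$ be the posterior of the class given $X_i$, and let $h$ be negative entropy. Then*
$$UI(Y;X_1\setminus X_2)=\max_f\ \{\mathbb Ef(Z_1)-\mathbb Ef(Z_2)\},$$
*where $f$ ranges over continuous functions on the simplex with $f$ and $h-f$ convex.*

A convex $f$ is the optimal payoff of a decision problem whose actions are the tangents of $f$. Convexity of $h-f$ says that acting on a belief $q$ when the truth is $p$ costs at most $\mathrm{KL}(p\|q)$. Hence *unique information is the largest advantage of $X_1$ over $X_2$ among decision problems whose regret is dominated by that of the log loss*.

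This is a quantitative form of the Blackwell interpretation in [6], which only describes when unique information vanishes. A different interpretation of its value is given in [11]. For this particular loss, the triangle inequality (c) was already known [12].

### 4.3 Multi-Label Classification

For the multi-label logistic loss with $N\ge2$, take $\xi=(1,-1,0,\dots,0)$ and $p_1=p_2=t$. Then $\xi^TV\xi=2t(1-t)$ is strictly concave, so two agreeing domains must sometimes be overruled. No other matching loss on the cube avoids this, as Appendix C shows.

**Corollary 2.** *If $\Omega$ is bounded and the loss respects unanimity for two domains, then $\overline\Omega$ is a simplex.*

## 5. Fusion of Three or More Domains

With a third domain, the choice of loss no longer matters. The proof is in Appendix D.

**Theorem 3 (Many domains).** *Let $k\ge3$. A matching loss respects unanimity for $k$ domains if and only if $N=1$.*

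### 5.1 An Example

Consider squared error in $\mathbb R^4$, with orthonormal basis $e_0,\dots,e_3$. Let $Y=0$ with probability $1/4$. Let $Y$ equal each point of
$$C_i=\{e_0+2e_i,\ e_0-2e_i\},\qquad i=1,2,3,$$
with probability $1/8$. Domain $i$ observes $Y$, except that it cannot distinguish the three points of $C_i\cup\{0\}$. On these it predicts $e_0/2$.

When all three domains predict $e_0/2$, every minimax rule predicts $0$. To check this, set
$$f_j=\tfrac12\max\big(\{0\}\cup\{T_y:y\in C_i,\ i\ne j\}\big).$$
Admissibility amounts to $\|\sum y_j\|^2\le2\sum\|y_j\|^2$ for each selection of points, at most one from each $f_j$. This is automatic for two or fewer points. Three selected points cannot lie in one $C_i$, so the left side is at most $29$ and the right side is $30$.

Moreover, $\sum_jf_j=h$ at all seven outcomes, and $f_i$ vanishes on the convex hull of $C_i\cup\{0\}$. Thus $\sum_i\int f_i\,d\mu_i=\mathbb Eh(Y)$. By Theorem 1, every minimax rule must predict $Y$ exactly under this law.

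### 5.2 The Price of Unanimity

A designer may still prefer a unanimous rule. Under squared error, the guaranteed reduction in MSE relative to the best single domain is
$$\Gamma(\rho)=2G(\rho)-\max_i\mathbb E\|Z_i\|^2.$$
The next theorem, proved in Appendix E, gives the exact worst-case cost of this preference.

**Theorem 4 (Sharp price of unanimity).** *Under squared error, for all $k\ge2$, all $N$ and all $\mu$,*
$$\sup_{\rho\ \mathrm{unanimous}}\Gamma(\rho)\ \ge\ \lambda_k\sup_\rho\Gamma(\rho),\qquad \lambda_k=\frac{k^2}{4(k-1)^2}.$$
*For every $k$ and every $N\ge3$, the constant $\lambda_k$ cannot be increased.*

The retained fractions are $1,\ 9/16,\ 4/9,\dots$, and they decrease to $1/4$. The guarantee comes from a simple modification of (2). With domain 1 the best, and with smooth, nearly optimal $f_i$, one uses
$$\rho(z)=z_1+\lambda_k\sum_{i\ge2}\big(\nabla f_i(z_i)-\nabla f_i(z_1)\big).\tag{5}$$

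## 6. Conclusion

Without paired examples, minimax fusion can always respect unanimity in exactly two situations: the label is scalar, or there are two domains and the loss satisfies the weak Ma–Trudinger–Wang condition. Otherwise the separate training sets can force the fusion to reject a prediction that every domain makes. Under squared error, refusing to do so divides the guaranteed improvement by at most $4(1-1/k)^2$.

These results assume exact single-domain predictors. We have not determined the price of unanimity for other losses, or whether $\lambda_k$ is sharp when $N=2$.

## Appendix A. Proof of Theorem 1

Let $s(\mu)$ denote the supremum in (1). For admissible $(f_i)$, define the random affine function
$$L(y)=\sum_i\big[f_i(Z_i)+a_i(Z_i)^T(y-Z_i)\big].\tag{6}$$
It lies below $h$ on $\Omega$. With $\rho$ as in (2), it has the same slope as $T_{\rho(Z)}$, so $L\le T_{\rho(Z)}$. Under every law in $\mathcal F(\mu)$,
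$$\mathbb EL(Y)=\sum_i\int f_i\,d\mu_i.$$
This proves the assertion about (2), and gives $s\le v\le\inf\mathbb Eh(Y)$. It remains to construct, when $s<\infty$, a law with $\mathbb Eh(Y)\le s$.

Assume first that the supports are finite. Consider the convex program
$$\sup_{a,b}\ \sum_{i,z}\mu_i(z)(a_{iz}^Tz-b_{iz})\quad\text{subject to}\quad\Psi\Big(\sum_ia_{iz_i}\Big)\le\sum_ib_{iz_i}\ \text{ for all tuples }\mathbf z.$$
The functions $f_i(y)=\max_z(a_{iz}^Ty-b_{iz})$ are admissible, so the value $s_0$ of the program is at most $s$.

Slater's condition holds, so there are Lagrange multipliers $\pi(\mathbf z)\ge0$ [8, Thm. 28.2]. Finiteness of the supremum of the Lagrangian over $b$ forces $\pi$ to have marginals $\mu_i$. Consequently,
$$s_0=\sup_a\Big\{\sum_{i,z}\mu_i(z)a_{iz}^Tz-\sum_{\mathbf z}\pi(\mathbf z)\Psi\Big(\sum_ia_{iz_i}\Big)\Big\}.$$
This is the conjugate of a finite convex function composed with a linear map. By [8, Thm. 16.3], it equals the minimum of $\sum\pi(\mathbf z)h(y_{\mathbf z})$ subject to
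$$\sum_{\mathbf z:\,z_i=z}\pi(\mathbf z)y_{\mathbf z}=\mu_i(z)z\qquad\text{for all }i,z.$$
A minimizer gives the required law.

In general, replace $Z_i$ by its conditional mean on a grid of cubes of side $1/n$. The resulting laws $\mu_i^n$ converge to $\mu_i$, and Jensen's inequality gives $s(\mu^n)\le s(\mu)$. We obtain laws in $\mathcal F(\mu^n)$ with $\mathbb Eh(Y)\le s(\mu)$.

Since $h$ is superlinear, the labels are uniformly integrable. A weak subsequential limit therefore exists and satisfies $\mathbb E[(Y-Z_i)\phi(Z_i)]=0$ for all bounded continuous $\phi$. It belongs to $\mathcal F(\mu)$, and lower semicontinuity gives $\mathbb Eh(Y)\le s(\mu)$. ∎

## Appendix B. Proof of Theorem 2

We need two lemmas. The first is a functional version of the *generating set* property of convex geometry, for which Ivanov [13] gave a criterion in the smooth case. Its quadratic case is the convexification step of [4].

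**Lemma 1.** *Assume (d). If $(f_1,f_2)$ is admissible, there is $f\in\mathcal H$ with $f_1\le f\le h-f_2$.*

*Proof.* First let $f_2(y)=\max_j(a_j^Ty-b_j)$ be a finite maximum. Put
$$\Phi(\theta)=\max_j\{\Psi(\theta+a_j)-b_j\},\qquad f=\Phi^*.$$
Then $f$ is the supremum of the affine minorants of $h-f_2$ on $\Omega$, so $f_1\le f\le h-f_2$ there. We must show that $h-f$ is convex.

Fix $x\in\Omega$ and $\theta\in\partial f(x)$. Since $x\in\partial\Phi(\theta)$, it is a convex combination $\sum t_jy_j$, with positive weights, of points $y_j=\nabla\Psi(\theta+a_j)$ whose indices attain the maximum. Taylor's formula gives
$$\phi(\zeta):=\Phi(\theta+\zeta)-\Phi(\theta)-x^T\zeta\ \ge\ \max_j\Big\{(y_j-x)^T\zeta+\tfrac12\zeta^TV(y_j)\zeta\Big\}-o(\|\zeta\|^2).$$
Consider a sequence $\zeta\to0$ with $\zeta/\|\zeta\|\to\xi$. If some $(y_j-x)^T\xi$ is nonzero, then one of these numbers is positive, and $\phi(\zeta)/\|\zeta\|^2\to\infty$. Otherwise all the $y_j$ lie in the slice through $x$ orthogonal to $\xi$. Averaging with weights $t_j$ and using (d), we get
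$$\liminf\frac{\phi(\zeta)}{\|\zeta\|^2}\ge\tfrac12\sum_jt_j\,\xi^TV(y_j)\xi\ge\tfrac12\xi^TV(x)\xi.$$

Hence, for each $\eta\in(0,1)$, we have $\phi(\zeta)\ge\frac{1-\eta}2\zeta^TV(x)\zeta$ on a ball around zero. Outside that ball, convexity bounds $\phi$ below by a positive multiple of $\|\zeta\|$. For small $w$, it follows that
$$f(x+w)-f(x)-\theta^Tw=\phi^*(w)\le\frac{w^T\nabla^2h(x)w}{2(1-\eta)}.$$
The continuous function $h-f$ thus has nonnegative lower symmetric second derivative at every point of every line in $\Omega$. By Schwarz's criterion it is convex.

A general $f_2$ is an increasing limit of finite maxima of its tangents. The corresponding functions $f$ decrease and stay above $f_1$. Their limit has the required properties. ∎

The second lemma produces the counterexamples for Theorems 2 and 3. A *contact point* of an admissible tuple is a point of $\Omega$ where $\sum_if_i=h$.

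**Lemma 2.** *Let $(f_i)$ be admissible, let $y_0$ be a contact point, and let $d\ne0$. Suppose that for every $i$ there is a finite set $C_i$ of contact points such that $f_i$ is affine on $\operatorname{conv}(C_i\cup\{y_0\})$ and*
$$d=\sum_{y\in C_i}c_{iy}(y-y_0),\qquad c_{iy}\ge0.$$
*Then, for small $\tau>0$, there is a finitely supported feasible $\mu$ with a common atom at $z=y_0+\tau d$, for which minimax rules exist and all satisfy $\rho(z,\dots,z)=y_0$.*

*Proof.* Put $c_i=\sum_yc_{iy}$, and normalize the following weighted outcomes to a probability law.

- With weight $1$, let $Y=y_0$ and let all $Z_i=z$.
- For each $i$ and $y\in C_i$, with weight $\tau c_{iy}/(1-\tau c_i)$, let $Y=y$, $Z_i=z$, and $Z_j=y$ for $j\ne i$.

On the outcomes where $Z_i$ was assigned the value $z$, the mean of $Y$ is $z$. On all others, $Z_i=Y$. Thus $\mathbb E[Y\mid Z_i]=Z_i$. The affinity assumption also gives $\mathbb Ef_i(Z_i)=\mathbb Ef_i(Y)$, and so $\sum_i\int f_i\,d\mu_i=\mathbb Eh(Y)$.

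By Theorem 1, this law is least favorable and (2) is minimax. Every minimax rule satisfies $\mathbb ET_{\rho(Z)}(Y)\ge\mathbb Eh(Y)$, which forces $\rho(Z)=Y$ almost surely. The first outcome gives the claim. Its probability tends to one as $\tau\to0$. ∎

To check affinity, we use the following fact. If a convex function agrees with an affine minorant on a set, it agrees with it on the convex hull of that set.

**(d) implies (b).** Theorem 1 and Lemma 1 give (3) with a supremum. Subtracting from $f$ its tangent at a fixed $m\in\Omega$ leaves the objective unchanged and ensures $0\le f\le h-T_m$. This normalized class is compact under locally uniform convergence [8, Thm. 10.9]. The supremum is therefore attained.

**(b) implies (a) and (c).** Applying (2) to $(f,h-f)$ gives the unanimous minimax rule (4). The triangle inequality is immediate from (3).

**If (d) fails, so does (a).** There are a unit vector $\xi$ and points $p_1,p_2$ in one slice such that, with $Q(p)=\xi^TV(p)\xi$, some convex combination $y_0=t_1p_1+t_2p_2$ satisfies
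$$Q(y_0)>\bar Q:=t_1Q(p_1)+t_2Q(p_2).$$
For $a=\eta\xi$, define
$$\kappa(p)=\Psi(\nabla h(p)+a)-\Psi(\nabla h(p))=\eta\,\xi^Tp+\tfrac12\eta^2Q(p)+o(\eta^2).$$
The remainder is locally uniform in $p$. The points $p_j'=p_j+\frac\eta2(\bar Q-Q(p_j))\xi$ still average to $y_0$, and for small $\eta>0$,
$$\kappa(p_j')-\kappa(y_0)=\tfrac12\eta^2(\bar Q-Q(y_0))+o(\eta^2)<0.$$

Fix such an $\eta$ and put
$$\beta=\kappa(y_0),\qquad d=\nabla\Psi(\nabla h(y_0)+a)-y_0\ne0.$$
For small $\gamma>0$, the points $y_j=p_j'+\gamma d$ lie in $\Omega$ and satisfy $\kappa(y_j)<\beta$. Set
$$f_1(y)=\max\{0,a^Ty-\beta\},\qquad f_2=\max\{T_{y_0},T_{y_1},T_{y_2}\}.$$
The inequality $T_p(y)+a^Ty-\beta\le h(y)$ holds for all $y$ exactly when $\kappa(p)\le\beta$. Hence this pair is admissible.

The points $y_0,y_1,y_2$ are contact points at which $f_1=0$. The points $y_0$ and $y_0+d$ are contact points at which $f_2=T_{y_0}$. Since $\sum_jt_j(y_j-y_0)=\gamma d$, Lemma 2 applies with $C_1=\{y_1,y_2\}$ and $C_2=\{y_0+d\}$.

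**If (d) fails, so does (c).** Extend $\Delta$ homogeneously to pairs of finite measures with equal mass and mean. By (1), it is a supremum of linear functionals. It is therefore subadditive, and lower semicontinuous on any fixed finite support. Also, $\Delta(\nu\|\nu)=0$.

In the counterexample just constructed, write $\mu_i=\sigma+\nu_i$, where $\sigma$ is a small positive multiple of $\delta_z$. Put
$$\omega_j=\sigma+j\nu_1+(n-j)\nu_2,\qquad 0\le j\le n.$$
Subadditivity gives $\Delta(\omega_{j+1}\|\omega_j)\le\Delta(\mu_1\|\mu_2)$. Suppose that (c) holds. Summing over $j$, dividing by $n$ and letting $n\to\infty$ yields
$$\Delta(\nu_1\|\nu_2)\le\Delta(\mu_1\|\mu_2).$$

Take a least favorable measure for $(\nu_1,\nu_2)$, and add the mass of $\sigma$ at $Z_1=Z_2=Y=z$. The last inequality shows that the result is least favorable for $\mu$. Every minimax rule must then satisfy $\rho(z,z)=z$, contradicting Lemma 2. ∎

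## Appendix C. Proof of Corollaries 1 and 2

**Corollary 1.** For marginals on the closed simplex, let $w(\mu)$ be the minimum of $\mathbb Eh(Y')$ over laws of $(Z_1,Z_2,Y')$ in $\mathcal F(\mu)$. By compactness, the minimum is attained and $w$ is lower semicontinuous.

Every law in the definition of unique information gives a member of $\mathcal F(\mu)$, with $Y'=\mathbb E[Y\mid X_1,X_2]$. Conversely, the lifting and rounding of Section 3.2 turn a member of $\mathcal F(\mu)$ into such a law. Its joint posterior is a conditional mean of $Y'$, so Jensen's inequality yields
$$UI=w(\mu)-\int h\,d\mu_2.$$
Applying Jensen's inequality to $f$ and to $h-f$ gives $UI\ge\int f\,d(\mu_1-\mu_2)$.

For the reverse inequality, let $m$ be the center of the simplex. Normalize $f\in\mathcal H$ by $f(m)=0$ and $\nabla f(m)=0$. Both $f$ and $h-T_m-f$ are nondecreasing along rays from $m$, so the radial increments of $f$ are bounded by those of $h-T_m$. Hence $f((1-\tau)z+\tau m)$ converges as $\tau\to0$, uniformly in $z$ and $f$. The normalized class thus extends to a compact set of continuous functions on the closed simplex.

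Now apply (3) to the laws of $(1-\tau)Z_i+\tau m$, let $\tau\to0$, and use the lower semicontinuity of $w$. ∎

**Corollary 2.** If $\overline\Omega$ is not a simplex, it has at least $N+2$ extreme points. Radon's theorem gives two probability measures with the same mean, supported on disjoint finite sets of extreme points.

Contract both measures toward an interior point. By (3), the contracted pairs have finite value, so they are feasible. Compactness then gives a law with the original marginals, with $Y\in\overline\Omega$ and $\mathbb E[Y\mid Z_i]=Z_i$. Extremality forces $Z_1=Y=Z_2$, which contradicts disjointness. ∎

## Appendix D. Proof of Theorem 3

**Scalar labels.** Let $u_i(t)=\int(z-t)_+\,d\mu_i(z)$ and $u=\max_iu_i$. The function $u$ is convex and agrees with every $u_i$ outside a compact interval in $\Omega$. Hence $u(t)=\int(z-t)_+\,d\nu(z)$ for a probability measure $\nu$ on that interval. This measure dominates every $\mu_i$ in convex order.

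Partition $\Omega$ into Borel sets $S_i$ on which $u_i=u$. Choose $f_i$ with $f_i''=h''\mathbf 1_{S_i}$ and $\sum_if_i=h$. Then
$$\int f_i\,d(\nu-\mu_i)=\int f_i''(u-u_i)\,dt=0.$$
Every admissible $(g_i)$ therefore satisfies
$$\sum_i\int g_i\,d\mu_i\le\int h\,d\nu=\sum_i\int f_i\,d\mu_i.$$
So (2) is minimax and unanimous.

**Vector labels.** Let $N\ge2$ and $M=(\nabla^2\Psi(0))^{-1/2}$. The hypotheses of Lemma 2 are preserved by invertible affine changes of variable, and by rescaling $h$ or adding a constant to it. We may therefore replace $\Psi$ by
$$\Psi_\eta(\theta)=\eta^{-2}\big[\Psi(\eta M\theta)-\Psi(0)-\eta\nabla\Psi(0)^TM\theta\big].$$
As $\eta\to0$, this function converges to $\|\theta\|^2/2$ in $C^1$ on compact sets. Its value and gradient vanish at zero.

Choose linearly independent $a_1,a_2$ with $a_1^Ta_2=2$. Put $\beta_1=\|a_1\|^2/2+1$ and $\beta_2=\Psi_\eta(a_1+a_2)-\beta_1$, and define
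$$m(b)=\max_{s,t\in\{0,1\}}\big\{\Psi_\eta(b+sa_1+ta_2)-s\beta_1-t\beta_2\big\}.\tag{7}$$
For any finite set $\mathcal B\ni0$, the functions
$$f_i(y)=\max\{0,a_i^Ty-\beta_i\}\quad(i=1,2),\qquad f_3(y)=\max_{b\in\mathcal B}\{b^Ty-m(b)\}$$
are admissible. If $(s,t)$ attains (7) for some $b\in\mathcal B$, then $\nabla\Psi_\eta(b+sa_1+ta_2)$ is a contact point. At that point, each $f_i$ equals the corresponding affine piece.

In the quadratic limit, the expression inside (7) is
$$\tfrac12\|b\|^2+s(a_1^Tb-1)+t(a_2^Tb-1)+2st.$$
For $b=0$ and small $\eta$, the pairs $(0,0)$ and $(1,1)$ tie exactly at zero, while the other two give values near $-1$. Thus $y_0=0$ and $d=\nabla\Psi_\eta(a_1+a_2)\ne0$ are contact points at which $f_3$ equals its zero piece. Take $C_3=\{d\}$.

To construct $C_1$, write $A_i=a_i^Ty$. In the quadratic limit, the points $y=b+ta_2$ for which $(0,t)$ is the unique maximizer form the open set
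$$O=\{A_1<1,\ A_2<1,\ A_1+A_2<0\}\ \cup\ \{A_1<1,\ A_2>1+\|a_2\|^2\}.$$
In the span of $a_1,a_2$, this set contains the points with $(A_1,A_2)=(0,-1)$ and $(0,2+\|a_2\|^2)$. Zero lies between them, so it is interior to the convex hull of finitely many points of $O$.

Include the corresponding vectors $b$ in $\mathcal B$. For small $\eta$, their maximizers remain unique, and zero remains interior to the hull of their contact points. These contact points form $C_1$. The function $f_1$ vanishes on them, and their nonnegative combinations include $d$.

Construct $C_2$ symmetrically. For $i>3$, take $f_i=0$ and $C_i=\{d\}$. Lemma 2 now applies. ∎

## Appendix E. Proof of Theorem 4

Write $\epsilon=1/(k-1)$ and $\lambda=\lambda_k=(1+\epsilon)^2/4$. Under a given law, the improvement of a rule over domain 1 is
$$\mathbb E\big[2(Y-Z_1)^T(\rho-Z_1)-\|\rho-Z_1\|^2\big].\tag{8}$$

### E.1 The Guarantee

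Let domain 1 be the best, and let $(f_i)$ be admissible. Apply Lemma 1 successively to the pairs $(f_i,\sum_{j\ne i}f_j)$. This raises each $f_i$ to a member of $\mathcal H$ and preserves admissibility.

We may thus assume that every $\nabla f_i$ is 1-Lipschitz. The standard inequality for such convex functions is
$$f_i(y)-f_i(z)-\nabla f_i(z)^T(y-z)\ge\tfrac12\|\nabla f_i(y)-\nabla f_i(z)\|^2.\tag{9}$$

Let $F=\sum_if_i$, take $L$ from (6), and define
$$D=\sum_{i\ge2}\big(\nabla f_i(Z_i)-\nabla f_i(Z_1)\big),\qquad W=Z_1-\nabla F(Z_1),\qquad S=\|Z_1\|^2-2L(Z_1).$$
The slope of $L$ is $\nabla F(Z_1)+D$. Since $\mathbb E[Y\mid Z_1]=Z_1$, every law in $\mathcal F(\mu)$ satisfies
$$2\sum_i\int f_i\,d\mu_i-\mathbb E\|Z_1\|^2=\mathbb E\big[2(Y-Z_1)^TD-S\big].\tag{10}$$

An affine minorant $\ell$ of $\|y\|^2/2$ with slope $r$ satisfies $\|z\|^2-2\ell(z)\ge\|z-r\|^2$. Applying this to $L$ gives
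$$S\ge\|D-W\|^2.$$
Applying it to the tangent of $F$ at $Z_1$, and then using (9) and the Cauchy–Schwarz inequality, gives
$$S=\big(\|Z_1\|^2-2F(Z_1)\big)+2(F-L)(Z_1)\ge\|W\|^2+\epsilon\|D\|^2.$$
Average these bounds with weights $(1-\epsilon)/2$ and $(1+\epsilon)/2$, and minimize over $W$. We obtain
$$S\ge\Big(\frac{1-\epsilon^2}4+\frac{\epsilon(1+\epsilon)}2\Big)\|D\|^2=\lambda\|D\|^2.$$

The unanimous rule (5) is $Z_1+\lambda D$. Its improvement (8) equals
$$\lambda\,\mathbb E\big[2(Y-Z_1)^TD-\lambda\|D\|^2\big],$$
which is at least $\lambda$ times (10). Taking the supremum over $(f_i)$ and using Theorem 1 proves the inequality.

### E.2 Sharpness

For $k=2$ we have $\lambda=1$, which cannot be increased. Let $k\ge3$. It suffices to work in $\mathbb R^2\times\mathbb R$, since further coordinates can be set to zero. Write points as $(w,s)$, and put $[s]=(0,s)$.

Choose pairwise nonparallel unit vectors $e_2,\dots,e_k\in\mathbb R^2$. Choose $n_i\perp e_i$ with $|n_i^Te_j|\ge2$ for $j\ne i$. Let $\eta>0$ be small. All implied constants are independent of $\eta$.

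**The law.** Define a finite measure $P$ by three types of outcomes.

- **(A)** With weight $1$: $Z_1=[0]$, $Z_2=\dots=Z_k=[\epsilon]$, and $Y=[\lambda]$.
- **(B)** With weight $\eta$: all $Z_i=[0]$, and $Y=[-\lambda/\eta]$.
- **(C)** For each $i\ge2$, each $s\in\{0,\epsilon\}$ and each sign, with weight $1/(2\eta)$: $Y=(\pm e_i/\eta,\tilde s)$, $Z_i=[s]$, and $Z_j=Y$ for $j\ne i$.

In (C), we set $\tilde s=\eta\lambda$ when $s=0$, and $\tilde s=\epsilon-\eta(\lambda-\epsilon)$ when $s=\epsilon$. These values make $\mathbb E[Y\mid Z_i]=Z_i$ for every $i$.

Let $\mu$ be the marginals of $P$. We leave all measures unnormalized, which scales every improvement by the same factor. The total mass is $O(1/\eta)$.

**Unanimous rules.** Under $P$, a unanimous rule improves on domain 1 by at most $\lambda^2$ on (A), by zero on (B), and by at most zero on (C). Its guaranteed improvement is therefore at most $\lambda^2$.

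**A better rule.** Let $g(0)=0$ and $g'(s)=\min\{\epsilon,\max\{s,0\}\}$. For $i\ge2$, put
$$f_i(w,s)=\max\{g(s),\ \eta|n_i^Tw|\}.$$
At the atoms $[0]$ and $[\epsilon]$ of $\mu_i$, use the subgradients $a_i([s])=[s]$. At its other atoms the second term is the strict maximum, and $a_i=(\pm\eta n_i,0)$.

Set $b([0])=b_0=(1-\epsilon)/2$, and $b(w,s)=g'(s)$ for $w\ne0$. On the product of the supports, define
$$\rho=Z_1+\sum_{i\ge2}a_i(Z_i)-[b(Z_1)].$$
Let $r=\epsilon\,\#\{i\ge2:Z_i=[\epsilon]\}\in[0,1]$, and put
$$B_i=f_i(Z_1)-f_i(Z_i)-a_i(Z_i)^T(Z_1-Z_i)\ge0,\qquad \Lambda=2\sum_{i\ge2}B_i-(r-b(Z_1))^2.$$
For any $Q\in\mathcal F(\mu)$, the conditional mean constraints turn (8) into
$$2\sum_{i\ge2}\int f_i\,d(\mu_i-\mu_1)+\int\Lambda\,dQ+O(\eta).\tag{11}$$
The error term comes from the $w$-coordinates of the $a_i$ and is uniform in $Q$.

We claim that $P$ minimizes (11) up to $O(\eta)$. There are two cases.

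1. If $Z_1=[0]$, then $2\sum_iB_i=\epsilon r$. Hence $\Lambda=r(1-r)-b_0^2\ge-b_0^2$, with equality on (A) and (B).

2. Suppose that $Z_1=(\pm e_i/\eta,s)$, where $|s|\le1$. If $Z_j=[\epsilon]$ for some $j\ne i$, then $B_j\ge1$, so $\Lambda\ge0$. Otherwise $r$ is the last coordinate of $a_i(Z_i)$. Since $n_i\perp e_i$, the quantity $B_i$ is the gap at $s$ between $g$ and its tangent of slope $r$. Inequality (9) for $g$ gives $2B_i\ge(r-g'(s))^2$, so again $\Lambda\ge0$. On (C), we have $\Lambda=O(\eta^2)$.

The law of $Z_1$ is fixed, so $\int\Lambda\,dQ\ge\int\Lambda\,dP-O(\eta)$. This proves the claim.

Finally, we evaluate (8) under $P$, using $(1-b_0)^2=\lambda$. Outcome (A) contributes $2\lambda(1-b_0)-\lambda$, outcome (B) contributes $2\lambda b_0-O(\eta)$, and the outcomes (C) contribute $O(\eta)$. Thus $\rho$ guarantees an improvement of $\lambda-O(\eta)$ over domain 1.

The ratio of the unanimous optimum to the unrestricted optimum is therefore at most $\lambda^2/(\lambda-O(\eta))<1$. Measuring improvement from the best domain subtracts the same nonnegative amount from both optima. Both remain nonnegative, because selecting that domain is a unanimous rule, so the ratio cannot increase. Letting $\eta\to0$ completes the proof. ∎
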